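# Negatively Correlated Bandits with Many Players and Inconclusive News

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strategic experimentation by any number of players whose risky arms generate Brownian and good-news Poisson payoffs. Suppose that the types of the arms are negatively correlated at every posterior, and that all arms may be bad. Then all Nash equilibria abandon experimentation with the same probability and at the same belief. This belief is the relative-entropy projection of the prior on the set of beliefs at which no player would experiment alone. If exactly one arm is good, the same holds when the single-agent cutoffs sum to more than one, and learning is complete when they sum to less than one.

For identical players with at most one good arm, a planner stops on this same set. If, in addition, payoffs are exponential, every equilibrium has the efficient distribution of long-run beliefs, apart from one knife-edge case. For identical players with at most one good arm, we also construct a Markov perfect equilibrium in cutoff strategies, up to an explicit bound on the stakes.

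# 1 Introduction

In the standard games of strategic experimentation, all risky arms are of the same type (Bolton and Harris 1999; Keller, Rady and Cripps 2005; Keller and Rady 2010). How much is learned then depends on which equilibrium is played. With a Brownian payoff component and frequent actions, average equilibrium payoffs range from the single-agent value to the first best (Hörner, Klein and Rady 2022).

Klein and Rady (2008) consider two players whose risky arms are of opposite types, and for whom one success settles the matter. They characterize the Markov perfect equilibria and show that learning is complete in all of them once the stakes pass a threshold. The published version, Klein and Rady (2011), is the closest work to ours. It adds a state in which both arms are bad, and a three-player game with exactly one good arm. It shows that in these games there *exist* equilibria in cutoff strategies and equilibria with efficient long-run learning. Both versions use exponential bandits. The 2008 version lists inconclusive Poisson news and Brownian news as open problems.

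We determine where experimentation ends, and how likely it is to end, in *every* Nash equilibrium. There may be any number of players, with different stakes and different payoff processes. News may be Brownian, Poisson or both, provided that lump sums are never bad news. Several arms may be good at once.

Our main result, Theorem 5.1, assumes that the arms remain negatively correlated whatever is observed. It also assumes either that all arms may be bad, or that exactly one is good and the single-agent cutoffs sum to more than one. Among the beliefs at which no player would experiment alone, take the one closest to the prior in relative entropy. In every equilibrium, the players either identify a good arm or give up at exactly this belief. The probability of giving up is given by a product formula.

When at most one arm is good, this pins down the whole distribution of long-run beliefs, except in one knife-edge case. If the players are also identical, they never give up at a belief where a planner would continue. With exponential bandits, they moreover reproduce the planner's distribution of long-run beliefs. In this setting, efficient long-run learning is therefore a property of all equilibria, for every number of players.

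The intuition has two parts. A player can always ignore the others, so she does not quit while she is optimistic enough to go on alone. This argument is due to Klein and Rady, and it yields complete learning at high stakes for any number of players with no further idea. The new part is a matching upper bound. A player goes beyond her share of experimentation only if she expects others to go beyond theirs, and negative correlation makes it impossible for all these expectations to be met.

We also extend two of the equilibrium results of Klein and Rady (2008), for the case of at most one good arm. For low stakes, equilibrium play is unique without any Markov restriction. For identical players and stakes below an explicit bound, there is a Markov perfect equilibrium in which only the most promising arms are used. With exponential bandits, the bound is the upper end of Klein and Rady's intermediate range, whatever the number of players. We do not construct Markov equilibria above this bound.

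Several tools are borrowed. Our notion of negative correlation is the Rayleigh condition of Wagner (2008); see also Pemantle (2000). The projection is that of Csiszár (1975). The upper bound resembles iterated dominance in Milgrom and Roberts (1990) and the least action principle for sandpiles (Fey, Levine and Peres 2010). Following the most promising arm is a familiar rule in single-agent problems (Mandelbaum 1987; Ernst, Rogers and Zhou 2020).

Section 2 describes the model, and Section 3 treats the planner. Section 4 states the property of equilibrium that we use. Section 5 contains the main theorem, Section 6 the Markov equilibria, and Section 7 the questions left open. Proofs are in the appendix.

# 2 The Model

There are $N\ge2$ players with a common discount rate $r>0$. At time $t$, player $i$ uses her risky arm with intensity $k_{i,t}\in[0,1]$ and her safe arm with intensity $1-k_{i,t}$. We write $K_{i,t}=\int_0^tk_{i,\tau}d\tau$.

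The safe arm pays $s_i$. The risky arm is good ($\theta_i=1$), with mean payoff $g_i>s_i$, or bad ($\theta_i=0$), with mean payoff $b_i<s_i$. The player's *stakes* are $\gamma_i=(g_i-s_i)/(s_i-b_i)$. The state $\theta\in\{0,1\}^N$ is drawn from a prior $\pi$ under which no $\theta_i$ is constant.

As in Hörner, Klein and Rady (2022), risky payoffs have a Brownian part and a Poisson part. The Brownian part has signal-to-noise ratio $\beta_i\ge0$. Lump sums arrive at the rate $\lambda_i^{\theta_i}$, where $d_i=\lambda_i^1-\lambda_i^0\ge0$ and $\beta_i+d_i>0$. If $\lambda_i^0=0$, a lump sum is conclusive, and we call it a *breakthrough*. Bandits are *exponential* if $\beta_i=\lambda_i^0=0$. In the notation of Klein and Rady, $\gamma_i=g/s-1$.

Actions and payoffs are public. The history $\mathcal F_t$ records the processes $K_i$, the normalized Brownian observations $W_i$, and the numbers $J_i$ of lump sums. A *play* consists of a law $\mathbb P^\theta$ of the history for each $\theta$ in the support of $\pi$ and for $\theta=0$, with two properties:

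- Under $\mathbb P^\theta$, the $W_i-\theta_i\beta_iK_i$ are orthogonal continuous martingales with quadratic variations $K_i$. The $J_i$ have compensators $\lambda_i^{\theta_i}K_i$ and no common jumps.
- Actions carry no information of their own. That is, on each $\mathcal F_t$ the likelihood of $\theta$ is proportional to $\prod_i e^{\theta_i\beta_iW_i-(\theta_i\beta_i^2/2+\lambda_i^{\theta_i})K_i}(\lambda_i^{\theta_i})^{J_i}$.

We write $\mathbb P$ for the joint law of state and history. Statements about actions are meant to hold almost surely, at almost all times.

The evidence from arm $i$ is summarized by the likelihood ratio
$$L_i=e^{\beta_iW_i-(\beta_i^2/2+d_i)K_i}(\lambda_i^1/\lambda_i^0)^{J_i}.$$
It starts at 1, never jumps down, and is infinite after a breakthrough. For $\ell\in(0,\infty)^N$, let
$$Z(\ell)=\sum_\theta\pi(\theta)\prod_i\ell_i^{\theta_i},\qquad \pi^\ell(\theta)=\frac{\pi(\theta)\prod_i\ell_i^{\theta_i}}{Z(\ell)},\qquad p_i(\ell)=\pi^\ell(\theta_i=1).$$
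The posterior at time $t$ is $\pi^{L_t}$, understood as a limit after a breakthrough. We put $p_{i,t}=p_i(L_t)$.

We call $\pi$ *negatively correlated* if $\operatorname{Cov}(\theta_i,\theta_j)\le0$ for all $i\ne j$ under every $\pi^\ell$. With two players, this just says that the prior covariance is nonpositive. Independent arms conditioned on at most $n$ of them being good are another example (Wagner 2008). We speak of *rival hypotheses* if at most one arm is good. In that case $\pi_i$ denotes the prior probability that arm $i$ is good, and $\pi_0$ the probability that none is.

We measure player $i$'s payoff net of $s_i$ and in units of $s_i-b_i$. Her continuation payoff is then
$$u_{i,t}=\mathbb E\left[\int_t^\infty re^{-r(\tau-t)}k_{i,\tau}\{\gamma_i\theta_i-(1-\theta_i)\}\,d\tau\,\Big|\,\mathcal F_t\right].$$

The single-agent problem is solved in Cohen and Solan (2013). Let $\mu_i$ be the positive root of
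$$\tfrac12\beta_i^2\mu(1+\mu)+d_i\mu-\lambda_i^0\left[1-(\lambda_i^0/\lambda_i^1)^\mu\right]=r,$$
where the last term on the left is zero if $\lambda_i^0=0$. Put $\nu_i=\mu_i/(1+\mu_i)$ and $a_i=\gamma_i/\nu_i$. On her own, player $i$ plays risky above the cutoff $p_i^*=1/(1+a_i)$ and safe otherwise. Her value is $u_i^*(p)=v_i(a_ip,1-p)$, where
$$v_i(x,y)=\begin{cases}\nu_ix-y+(1-\nu_i)\,y\,(y/x)^{\mu_i}&\text{if }x>y,\\ 0&\text{if }x\le y.\end{cases}$$
The function $u_i^*$ is convex and continuously differentiable, and it is positive exactly above $p_i^*$.

Let $S$ be the set of beliefs $q$ on the support of $\pi$ with $q(\theta_i=1)\le p_i^*$ for all $i$. These are the beliefs at which nobody would experiment alone.

**Assumption A.** *Either (A1) the prior is negatively correlated and gives positive probability to all arms being bad, or (A2) exactly one arm is good and $\sum_ip_i^*>1$.*

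Under Assumption A, some belief satisfies all the constraints defining $S$ strictly. Define
$$\bar\pi=\arg\min_{q\in S}\ \sum_\theta q(\theta)\log\frac{q(\theta)}{\pi(\theta)}.$$
The set $S$ contains a belief with the same support as $\pi$, and $q\log q$ has slope $-\infty$ at zero, so $\bar\pi$ has this support too. The Kuhn–Tucker conditions then give $\bar\pi=\pi^{\bar\ell}$ for a vector $\bar\ell\in(0,1]^N$ such that
$$p_i(\bar\ell)\le p_i^*\ \text{ for all } i,\quad\text{with equality whenever }\bar\ell_i<1. \tag{1}$$
By Lemma A.3, no other vector in $(0,1]^N$ satisfies (1).

We say that player $i$ *respects* a level in $(0,1]$ if she never uses her risky arm again once $L_i$ has reached that level. Respecting the level 1 means never experimenting.

# 3 The Planner's Problem

In this section the players are identical and the hypotheses are rival. The planner chooses a play to maximize the sum of payoffs. An experiment on one arm informs all players, so one might expect the planner to continue somewhat beyond the single-agent cutoffs. She does not.

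**Proposition 3.1 (Planner's stopping set)** *With identical players and rival hypotheses, playing safe forever is optimal if and only if $\pi\in S$. If $\pi\in S$ and Assumption A holds, it is the only optimal play.*

The proof splits the planner's objective into one-player and two-player problems, none of which has positive value. For exponential bandits we can also bound what she does before reaching $S$.

**Proposition 3.2 (Planner's limits with exponential bandits)** *With identical players, rival hypotheses, exponential bandits and Assumption A, every optimal play has each player $i$ respect $\bar\ell_i$.*

# 4 The Strategic Problem

History-dependent strategies can be formalized in several ways in continuous time. We need only one consequence of equilibrium. Call a play *individually rational* if, for every player $i$ and every stopping time $\tau$,
$$u_{i,\tau}\ge u_i^*(p_{i,\tau})\quad\text{almost surely on }\{\tau<\infty\}.$$

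At time $\tau$, a player can switch to the single-agent rule, starting from $p_{i,\tau}$ and using only her own later payoffs. This earns $u_i^*(p_{i,\tau})$ however the others react. If the inequality failed with positive probability, switching on that event would be profitable.

By a Nash equilibrium we mean an equilibrium of any version of the game that allows this deviation. Every Nash equilibrium, pure or mixed, thus induces an individually rational play. For the Markov equilibria of Klein and Rady (2008), the inequality is their Lemma 5.1.

The requirement can always be met.

**Proposition 4.1 (Existence)** *For every prior and all parameters, there is a play with $k_{i,t}=1$ when $p_{i,t}>p_i^*$ and $k_{i,t}=0$ when $p_{i,t}<p_i^*$. Every such play is individually rational.*

# 5 Complete and Incomplete Learning

We say that the players *give up* if $K_{i,\infty}<\infty$ for all $i$.

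**Theorem 5.1 (Long-run learning)** *Consider any individually rational play, and in particular any Nash equilibrium. If $S$ is empty, then almost surely $p_{i,t}\to1$ for some $i$. If Assumption A holds, then:*

*(a) Each player $i$ respects $\bar\ell_i$.*

*(b) Almost surely, either the players give up and the posterior converges to $\bar\pi$, or $p_{i,t}\to1$ for some $i$ with $K_{i,\infty}=\infty$.*

*(c) In each state $\theta$ in the support of $\pi$, the players give up with probability $\prod_{i:\,\theta_i=1}\bar\ell_i$. Ex ante, they give up with probability $Z(\bar\ell)$.*

The payoff processes enter these conclusions only through the single-agent cutoffs. No scheme of rewards and punishments can move the point at which the players give up.

With rival hypotheses, identifying a good arm reveals the state, so the theorem describes long-run beliefs completely.

**Corollary 5.2 (Rival hypotheses)** *Consider any individually rational play with rival hypotheses. If $\pi_0=0$ and $\sum_ip_i^*<1$, the posterior converges to the truth almost surely. If $\pi_0>0$ or $\sum_ip_i^*>1$, the equation*
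$$\bar Z=\pi_0+\sum_{i=1}^N\min\{\pi_i,\,p_i^*\bar Z\}$$
*has a unique positive root. Hypothesis $i$ is then established with probability $(\pi_i-p_i^*\bar Z)^+$. With the remaining probability $\bar Z$, the players give up and $p_{i,t}\to\min\{\pi_i/\bar Z,\,p_i^*\}$ for all $i$.*

For identical exponential bandits, $\sum_ip_i^*<1$ reads $g/s>(Nr+\lambda)/(r+\lambda)$. The case $N=2$ contains Proposition 5.2 of Klein and Rady (2008).

As an illustration, take three players with cutoff $0.4$ and the prior $(0.55,0.35,0.10)$. Then $\bar Z=1/2$. Player 3 never experiments. Player 2 starts below her cutoff but is drawn in if player 1 does badly. In every equilibrium, the truth is found with probability one half, and otherwise beliefs converge to $(0.4,0.4,0.2)$.

**Corollary 5.3 (Efficiency)** *Let the players be identical and the hypotheses rival, and exclude the knife-edge case where $\pi_0=0$ and $p^*=1/N$. An individually rational play gives up only at a belief where the planner would stop. Its limit belief has the same distribution as under every optimal play if bandits are exponential, or if $\pi_0=0$ and $p^*<1/N$.*

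Negative correlation cannot be dropped from (A1). Let $\pi$ have full support and $\operatorname{Cov}(\theta_1,\theta_2)>0$, and let bandits be exponential. Absent a breakthrough, let player 1 experiment on $[0,2\varepsilon]$, player 2 on $[0,\varepsilon]$, and nobody else. For small $\varepsilon$, both $p_{1,t}$ and $p_{2,t}$ fall strictly on $[0,2\varepsilon]$.

Choose stakes such that $p_1^*=p_{1,2\varepsilon}$, $p_2^*=p_{2,\varepsilon}$, and the other cutoffs are not reached along this path. The play of Proposition 4.1 then follows the path and gives up with $L_2<1$ and $p_2<p_2^*$. This violates (1). Since $\ell\mapsto\pi^\ell$ is one-to-one under full support, the final belief is not $\bar\pi$.

# 6 Markov Perfect Equilibria

In this section the hypotheses are rival. A Markov strategy maps posteriors to actions. We call a profile of such strategies a *Markov perfect equilibrium* if, from every initial belief, some play follows it and no player earns more in any other play in which her opponents follow it.

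In evaluating deviations, we let an opponent act arbitrarily at beliefs where her strategy is discontinuous, in the spirit of Filippov (1988). This enlarges the set of deviations to include those that slide along a cutoff.

## 6.1 Low Stakes

**Proposition 6.1 (Low stakes)** *Let the hypotheses be rival and $p_i^*>1/2$ for all $i$. The single-agent cutoff strategies form a Markov perfect equilibrium with payoffs $u_i^*$. Its play is the only individually rational one. This play maximizes $\sum_iu_{i,0}/\mu_i$, and so solves the planner's problem when the players are identical.*

## 6.2 Intermediate Stakes

Let the players be identical, and call player $i$ a *leader* if $p_i=\max_{1\le j\le N}p_j$. Define
$$(\rho,\chi)=\left(0,\ \frac{2r}{\beta^2\mu(1+2\mu)}\right)\ \text{ if }\beta>0,\qquad (\rho,\chi)=\left(\frac rd,\ \frac{2r\lambda^0}{\mu d^2(1+2\mu-r/d)}\right)\ \text{ if }\beta=0.$$
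The equation for $\mu$ implies $\rho\le\mu$. For weights $x=(x_0,\dots,x_N)$ on the states, put
$$M=\max_{j\ge1}x_j,\qquad F(h)=(a+1)h-x_0-\sum_{j=1}^N\min\{x_j,h\}.$$

**Proposition 6.2 (Follow the leader)** *Let the players be identical and the hypotheses rival, and suppose that*
$$\gamma\le1-\frac{\chi}{(1+\chi)(1+\mu)}. \tag{2}$$
*Then it is a Markov perfect equilibrium for each player $i$ to play risky if she is a leader and $p_i>p^*$, and safe otherwise. Its play is individually rational. At the belief $x$, player $i$ obtains*
$$V_i(x)=\int_0^{x_i}\mu\,F(h)^+\left(\frac hM\right)^{\rho}\,\prod_{j=1}^N\min\left\{1,\frac h{x_j}\right\}^{\mu-\rho}\frac{dh}h .$$

These are cutoff strategies: for given relative probabilities of the other states, a player experiments when $p_i$ is high enough.

Condition (2) does not involve $N$ or the prior, and it always extends strictly beyond the range $p^*\ge1/2$. For exponential bandits it reads $g/s\le2$. For purely Brownian bandits it reads $\gamma\le(1+3\mu)/(2+3\mu)$.

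# 7 Conclusion

Under Assumption A, the prior and the single-agent cutoffs determine where experimentation is abandoned and with what probability. The choice of equilibrium plays no role, even with many players and inconclusive news.

Some questions remain open. Beyond low stakes, we have not classified the Markov perfect equilibria, and above the bound (2) we have not proved that they exist. With inconclusive news, we know the planner's stopping set, but we have not shown in general that she enters it at $\bar\pi$. Finally, when $S$ is nonempty, Theorem 5.1 does not cover priors under which some arm is surely good and several may be. Nor does it cover exactly one good arm with $\sum_ip_i^*=1$.

# Appendix

### Definitions and Auxiliary Results

We drop player indices where possible. Let $m$ be the measure on $(1,\infty]$ with density $\lambda^0$ on $(1,\lambda^1/\lambda^0)$ if $\lambda^0>0$, and with mass $\lambda^1$ at $\infty$ otherwise. Its total mass is $d$. Put $\lambda^\infty=m(\{\infty\})$ and
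$$B\phi(x)=\tfrac12\beta^2x^2\phi''(x)+\int x[\phi'(\xi x)-\phi'(x)]\,m(d\xi),\qquad f(x,y)=\nu(r+\lambda^\infty)x-ry.$$
On a bad arm used with intensity $k$, the generator of $L$ maps $\phi$ to $k[B\phi-\lambda^\infty x\phi'(\infty)]$. The equation for $\mu$ says that $Bx^{-\mu}=rx^{-\mu}$, that is,
$$\frac r\mu=\tfrac12\beta^2(1+\mu)+\int(1-\xi^{-1-\mu})\,m(d\xi). \tag{3}$$
For functions of several variables, $B_j$ is player $j$'s operator acting on $x_j$.

We apply Itô's formula to functions with locally Lipschitz gradients. This is justified by smoothing in logarithmic coordinates, which commutes with $B_j$. While the state is in an open set, we may therefore use any continuous bound on $B_j\phi$ that holds almost everywhere on that set. If $\beta_j=0$, then $B_j$ involves only first derivatives. If $\beta_j>0$, the occupation times formula gives
$$k_j=0\ \text{ while $x$ lies on a given hyperplane whose equation involves $x_j$.} \tag{4}$$
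Our functions grow at most linearly. On a bad arm, $L$ is a supermartingale whose maximum over a bounded interval has all moments. Local martingale terms and discounted terminal terms therefore cause no difficulty.

The odds $p_i(\ell)/(1-p_i(\ell))$ have the form $\ell_iR_i(\ell)$, where $R_i$ does not depend on $\ell_i$. We have $\partial p_i/\partial\log\ell_j=\operatorname{Cov}_{\pi^\ell}(\theta_i,\theta_j)$, so negative correlation makes $R_i$ nonincreasing.

With rival hypotheses, we use the weights $x_0=\pi_0$ and $x_i=\pi_iL_i$, and put $Y_i=x_0+\sum_{j\ne i}x_j$. Sums over $j\ne i$ range over players.

Given a level $\ell_i\in(0,1]$, let $\sigma_i$ be the first time at which $L_i=\ell_i$, and put $\tilde k_{i,t}=k_{i,t}1_{\{t\ge\sigma_i\}}$. Let $z_i=1$ before $\sigma_i$ and $z_i=L_i/\ell_i$ afterwards. Then $z_i$ evolves like a likelihood ratio under the intensity $\tilde k_i$, and $L_i\ge\ell_iz_i$. Player $i$ respects $\ell_i$ if and only if $\tilde k_i=0$.

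**Lemma A.1** *If $\pi$ is negatively correlated, player $i$'s expected discounted payoff from $\sigma_i$ on is at most*
$$\mathbb E\left[(1-\theta_i)\int_0^\infty e^{-rt}\tilde k_if_i\big(a_iL_iR_i(L),1\big)\,dt\right]. \tag{5}$$
*With rival hypotheses, it is at most*
$$\mathbb E^0\int_0^\infty e^{-rt}\tilde k_if_i(a_ix_i,Y_i)\,dt, \tag{6}$$
*with equality if she takes her dominant action after any breakthrough.*

Proof: After a breakthrough on her own arm, she earns at most $\gamma_i$. Such a breakthrough has intensity $\theta_i\lambda_i^\infty k_i$. Her payoff is thus bounded by that of the flow $\tilde k_i\{\gamma_i(r+\lambda_i^\infty)\theta_i-r(1-\theta_i)\}$, received while $L_i<\infty$.

Since $R_i$ is nonincreasing, $p_i<1$ while $L_i<\infty$. For $\mathcal F_t$-measurable $X\ge0$, it follows that
$$\mathbb E[\theta_iX;\,L_{i,t}<\infty]=\mathbb E[(1-\theta_i)L_{i,t}R_i(L_t)X]. \tag{7}$$
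This gives (5).

With rival hypotheses, she earns at most zero after a breakthrough on another arm. On histories without a breakthrough, the law under hypothesis $j$ has density $L_j$ with respect to $\mathbb P^0$. This gives (6). ∎

**Lemma A.2** *(i) Take any set of players. Let $x_i>0$ evolve like the likelihood ratios of their arms when these are bad and used with intensities $k_i$. Let $x_0\ge0$ be constant, $Y_i=x_0+\sum_{j\ne i}x_j>0$, and $\alpha_i\in(0,1]$. Then*
$$\sum_i\frac1{\mu_i}\mathbb E\int_0^\infty e^{-rt}k_if_i(\alpha_ix_i,Y_i)\,dt\ \le\ \sum_i\frac{v_i(\alpha_ix_{i,0},Y_{i,0})}{\mu_i}.$$
*Equality requires $k_i=1$ when $\alpha_ix_i>Y_i$ and $k_i=0$ when $\alpha_ix_i<Y_i$.*

*(ii) If one such process $x$ starts at or below a constant $y$, then $\mathbb E\int_0^\infty e^{-rt}kf(x,y)\,dt\le0$, with equality only if $k=0$.*

Proof: (i) Put $U=\sum_iv_i(\alpha_ix_i,Y_i)/\mu_i$ and $D_j=B_jU+r(\nu_j\alpha_jx_j-Y_j)/\mu_j$. The slope of $U$ in $x_j$ at infinity is $\nu_j\alpha_j/\mu_j$. By Itô's formula, the left side of the inequality minus the right side equals
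$$\mathbb E\int_0^\infty e^{-rt}\Big(\sum_jk_jD_j-rU\Big)dt.$$

At most one player $j$ has $\alpha_jx_j>Y_j$. For this player, the other terms of $U$ vanish and remain zero as $x_j$ rises, so $D_j=rU>0$. By (4), and by continuity when $\beta_j=0$, it remains to show that $D_j<0$ whenever $\alpha_jx_j<Y_j$.

Use player $j$'s parameters, and put $w=Y_j/(\alpha_jx_j)>1$. Her own term of $U$ and her flow payoff together contribute
$$\alpha_jx_j\left[(1-\nu)\int\big(1-(w/\xi)^{1+\mu}\big)^+m(d\xi)-(w-\nu)\frac r\mu\right] \tag{8}$$
to $D_j$. We claim that, for $\xi>1$,
$$(w-\nu)(1-\xi^{-1-\mu})-(1-\nu)\big(1-(w/\xi)^{1+\mu}\big)^+\ \ge\ \min\{\xi,w\}-1.$$
For $\xi\le w$, the left side is at least $(\xi-\nu)(1-\xi^{-1-\mu})$. This is at least $\xi-1$, because $\xi^{-\mu}=(\xi^{-1-\mu})^\nu\le1-\nu+\nu\xi^{-1-\mu}$. For $\xi\ge w$, the left side is affine in $\xi^{-1-\mu}$, and the claim holds at both $\xi=w$ and $\xi=\infty$.

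By the claim, (3), and $(w-\nu)(1+\mu)\ge1$, expression (8) is at most
$$-\alpha_jx_j\left[\tfrac12\beta^2+\int(\min\{\xi,w\}-1)\,m(d\xi)\right]<0. \tag{9}$$
If no other player has $\alpha_ix_i>Y_i$, nothing else contributes to $D_j$.

If such a player $i$ exists, then $x_j\le Y_i<x_i\le Y_j$. Expression (8) increases in $\alpha_j$, so we may use the bound (9) with $\alpha_j=1$ and $w=Y_j/x_j$. The second derivative of $v_i(\alpha_ix_i,Y_i)/\mu_i$ in $x_j$ is $Y_i^{\mu_i-1}(\alpha_ix_i)^{-\mu_i}<1/x_j$ while $Y_i<\alpha_ix_i$. It is zero beyond that point, and in particular once $x_j>Y_j$. Player $i$'s term therefore contributes strictly less than
$$x_j\left[\tfrac12\beta^2+\int\log\min\{\xi,w\}\,m(d\xi)\right].$$
Since $\log u\le u-1$, we obtain $D_j<0$.

(ii) Apply (i) to one player, with $\alpha=1$ and the constant $y$. Under equality, $x$ stands still whenever it is below $y$. It has no downward jumps, so it never falls below its initial value. Being a supermartingale, it is then constant, which forces $k=0$. ∎

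**Lemma A.3** *Let Assumption A hold and $\ell,\ell'\in(0,\infty)^N$. If $p_i(\ell)\ge p_i^*\ge p_i(\ell')$ for all $i$ with $\ell_i<\ell_i'$, then $\ell\ge\ell'$.*

Proof: Let $w_i=(\log\ell_i'-\log\ell_i)^+$ and $\ell_i(t)=\ell_i'e^{-(1-t)w_i}$ for $t\in[0,1]$. Then $\ell(0)$ is the coordinatewise minimum of $\ell$ and $\ell'$. If $w_i>0$, negative correlation gives $p_i(\ell(0))\ge p_i(\ell)\ge p_i^*$.

The function $t\mapsto w\cdot p(\ell(t))$ thus starts at or above $w\cdot p^*$ and ends at or below it. Its derivative is the variance of $w\cdot\theta$ under $\pi^{\ell(t)}$. Hence this variance is zero, and $w\cdot\theta=w\cdot p^*$ on the support of $\pi$. Some belief on this support satisfies all the constraints of $S$ strictly, so $w=0$. ∎

**Lemma A.4** *Suppose that $\sum_iu_{i,t}\ge\sum_iu_i^*(p_{i,t})$ almost surely for each $t$. Then almost surely either the limit posterior lies in $S$, or some $i$ has $K_{i,\infty}=\infty$ and $p_{i,t}\to1$. If, moreover, Assumption A holds and each player respects $\bar\ell_i$, then parts (b) and (c) of Theorem 5.1 hold.*

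Proof: Posteriors converge by the martingale convergence theorem. On $\{K_{i,\infty}<\infty\}$, $L_i$ has a limit in $(0,\infty]$. On $\{K_{i,\infty}=\infty\}$, the law of large numbers sends $L_i$ to 0 if the arm is bad and to $\infty$ if it is good. On this event, therefore, $p_{i,\infty}=\theta_i$.

We have
$$u_{i,t}\le\gamma_i\,\mathbb E\big[\theta_i\min\{1,r(K_{i,\infty}-K_{i,t})\}\mid\mathcal F_t\big].$$
By dominated convergence for conditional expectations, the right side tends along integer times to $\gamma_ip_{i,\infty}1_{\{K_{i,\infty}=\infty\}}$. If no good arm has $K_{i,\infty}=\infty$, then $\sum_iu_i^*(p_{i,\infty})=0$, and the limit lies in $S$.

Now let each player respect $\bar\ell_i$. Then $L\ge\bar\ell$, so every bad arm has $K_{i,\infty}<\infty$. Unless the players give up, some good arm is thus used without bound and identified.

If they give up, the limit lies in $S$, and so $L_\infty$ is finite. Should $\bar\ell_i<L_{i,\infty}$, then $\bar\ell_i<1$, because otherwise arm $i$ is never used. By (1), we then have $p_i(\bar\ell)=p_i^*\ge p_i(L_\infty)$. Lemma A.3 gives $L_\infty=\bar\ell$, which proves (b).

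On each $\mathcal F_t$, $\mathbb P^0$ is absolutely continuous with respect to $\mathbb P$. Hence $L\ge\bar\ell$ under $\mathbb P^0$ too, and the players give up $\mathbb P^0$-almost surely. On the event $L_\infty\in(0,\infty)^N$, the laws $\mathbb P^\theta$ and $\mathbb P^0$ are equivalent, with density $\prod_iL_{i,\infty}^{\theta_i}$. Thus $L_\infty=\bar\ell$ holds $\mathbb P^0$-almost surely, and integrating the density gives (c). ∎

The last lemma uses the compactness method of El Karoui, Nguyen and Jeanblanc-Picqué (1987).

**Lemma A.5** *Let $\Gamma$ be a correspondence from beliefs to $[0,1]^N$ with a closed graph and nonempty convex values. Then some play has $k_t\in\Gamma(\pi^{L_t})$.*

Proof: Work under a reference law in which all arms have zero drift and unit arrival rate. At multiples of $1/n$, choose $k^n$ from $\Gamma$ at the current belief by a measurable selection, and hold it fixed in between. Put $k^n=0$ after histories that have zero likelihood under the prior.

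The $K_i$ are 1-Lipschitz, so the laws of $(K,W,J)$ are tight by Aldous's criterion. By Skorokhod's representation, we may assume that a subsequence converges almost surely. By uniform integrability, $W_i$, $W_iW_j-1_{\{i=j\}}K_i$ and $J_i-K_i$ remain martingales in the limit. On a bounded interval, two lump sums fall within $\varepsilon$ of each other with probability $O(\varepsilon)$, uniformly in $n$. The limits $J_i$ are therefore counting processes without common jumps.

Beliefs converge at almost all times at which the limit belief is defined, and $k^n\to k$ weakly on bounded intervals. Mazur's lemma, convexity and the closed graph give $k_t\in\Gamma(\pi^{L_t})$.

Finally, the likelihoods of Section 2, multiplied by $e^{\sum_iK_i}$, are martingales under the limit law. By Girsanov's theorem, they define the required laws $\mathbb P^\theta$ on path space. ∎

### Proof of Proposition 3.1

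If $\pi\notin S$, some player's single-agent rule has positive value. So let $\pi\in S$, and evaluate the function $F$ of Section 6.2 at $x=\pi$. It is convex, with $F(0)\le0$ and $F(M)=(a+1)M-1\le0$. Hence $F(\pi_i)\le0$ for all $i$. With $\alpha_{i0}=\pi_0/\pi_i$ and $\alpha_{ij}=\min\{1,\pi_j/\pi_i\}$, this says that $a\le\alpha_{i0}+\sum_{j\ne i}\alpha_{ij}$.

Since $f$ is linear,
$$\sum_ik_if(ax_i,Y_i)\le\sum_ik_if(\alpha_{i0}x_i,\pi_0)+\sum_{i<j}\big[k_if(\alpha_{ij}x_i,x_j)+k_jf(\alpha_{ji}x_j,x_i)\big].$$
Take discounted expectations under $\mathbb P^0$. Each term of the first sum on the right is nonpositive by Lemma A.2(ii), or vanishes if $\pi_0=0$. Each bracket is nonpositive by Lemma A.2(i), because $\alpha_{ij}\pi_i\le\pi_j$ for all $i\neq j$. By (6), the planner's value is zero.

In an optimal play, all these inequalities are equalities. If $\pi_0>0$, Lemma A.2(ii) gives $k=0$.

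Under (A2), we have $a<N-1$. Let player $l$ have the smallest prior probability. Then $\sum_{j\ne l}\alpha_{lj}=N-1>a$, so $k_l=0$ and $x_l$ is constant. Lemma A.2(ii), applied to the bracket for $i$ and $l$, now gives $k_i=0$ for every other $i$. ∎

### Proof of Proposition 3.2

An optimal play takes dominant actions after a breakthrough. Before one, it is a mixture of deterministic plans, almost all of which must be optimal. So fix a deterministic plan $k$. Here $f(x,y)=r(x-y)$ and $\dot x_i=-\lambda k_ix_i$, where $\lambda=\lambda^1$.

Put $c=p^*Z(\bar\ell)$. By (1), $\bar x_i:=\pi_i\bar\ell_i=\min\{\pi_i,c\}$. Define $\tilde k_i$ for the level $\bar\ell_i$, and let $\hat k_i=k_i-\tilde k_i$, $\hat x_i=\max\{x_i,\bar x_i\}$ and $\tilde x_i=\min\{x_i,\bar x_i\}$. Define $\hat Y_i$ and $\tilde Y_i$ accordingly. Since $x_i=\hat x_i+\tilde x_i-\bar x_i$,
$$\sum_ik_i(ax_i-Y_i)=\sum_i\hat k_i(a\hat x_i-\hat Y_i)+\sum_i\tilde k_i(a\tilde x_i-\tilde Y_i)+\sum_{i\ne j}\big[\hat k_j(\bar x_i-\tilde x_i)-\tilde k_i(\hat x_j-\bar x_j)\big].$$

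The first sum on the right is the flow payoff of the plan $\hat k$. The second is proportional to the flow payoff of the plan $\tilde k$ started at $\bar\pi$. By Proposition 3.1, its discounted integral is negative unless $\tilde k=0$.

For the third sum, note that $\bar x_i-\tilde x_{i,t}\le c\lambda\int_0^t\tilde k_{i,\tau}d\tau$. Moreover,
$$c\lambda\int_\tau^\infty\hat k_{j,t}\,dt\le c\log\frac{\hat x_{j,\tau}}{\bar x_j}\le\hat x_{j,\tau}-\bar x_j,$$
because either $\bar x_j=c$ or $\hat x_j\equiv\bar x_j$. Changing the order of integration shows that each bracket has a nonpositive discounted integral. Thus $\hat k$ is strictly better than $k$ unless $\tilde k=0$. ∎

### Proof of Proposition 4.1

Existence follows from Lemma A.5, with any $k_i\in[0,1]$ allowed at $p_i=p_i^*$.

In such a play, apply Itô's formula to $u_i^*(p_{i,t})$ under $\mathbb P$. The continuous quadratic variation and the jump compensator of the martingale $p_i$ are sums over the arms. The other arms add a nonnegative drift, because $u_i^*$ is convex. Arm $i$ contributes as in the single-agent problem, where $k_i$ attains the maximum in the Bellman equation. At the cutoff, every action does so if $\beta_i=0$, and $k_i=0$ by the occupation times formula if $\beta_i>0$.

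Hence $e^{-rt}u_i^*(p_{i,t})$ plus the accumulated discounted expected flow payoff is a bounded submartingale. Optional sampling gives individual rationality. ∎

### Proof of Theorem 5.1

By Lemma A.4, only part (a) needs proof. We use the fact that a player's expected payoff from $\sigma_i$ on is nonnegative.

*Case (A1).* Let $\underline\ell_j\in[0,1]$ be the essential infimum of $\inf_tL_{j,t}$ under $\mathbb P$. Since all arms may be bad, $R_i$ extends continuously to $[0,\infty)^N$. Thus $0<R_i(\underline\ell)<\infty$, and $R_i(L_t)\le R_i(\underline\ell)$ at all times.

We claim that player $i$ respects every level $\ell_i\in(0,1]$ with
$$a_i\ell_iR_i(\underline\ell)\le1. \tag{10}$$
Indeed, after $\sigma_i$ we have $a_iL_iR_i(L)\le z_i$. By (5),
$$0\le\mathbb E\left[\int_0^\infty e^{-rt}\tilde k_if_i(z_i,1)\,dt\ \Big|\ \theta_i=0\right].$$
Lemma A.2(ii) gives $\tilde k_i=0$ when the arm is bad. By (7), the same holds for a good arm until a breakthrough on it. No such breakthrough can then occur after $\sigma_i$, which proves the claim.

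It follows that $\underline\ell_i\ge\min\{1,1/(a_iR_i(\underline\ell))\}>0$. So $p_i(\underline\ell)\ge p_i^*$ whenever $\underline\ell_i<1$. By (1) and Lemma A.3, $\underline\ell\ge\bar\ell$. Therefore $a_i\bar\ell_iR_i(\underline\ell)\le a_i\bar\ell_iR_i(\bar\ell)\le1$, and $\bar\ell_i$ satisfies (10).

*Case (A2).* Here $R_i$ is unbounded near zero, and we must also rule out that the players drive all likelihood ratios towards zero together. Define $\tilde k_i$ and $z_i$ for the levels $\bar\ell_i$, and put $\bar x_i=\pi_i\bar\ell_i$. By (1), $a_i\bar x_i\le\sum_{j\ne i}\bar x_j$. This inequality is strict for some player $l$, because $\sum_ip_i(\bar\ell)=1<\sum_ip_i^*$.

Let $G_{ij}=\mathbb E^0\int_0^\infty e^{-rt}\tilde k_if_i(z_i,z_j)\,dt$. By (6) and $x_j\ge\bar x_jz_j$,
$$0\le\mathbb E^0\int_0^\infty e^{-rt}\tilde k_if_i\Big(a_i\bar x_iz_i,\sum_{j\ne i}\bar x_jz_j\Big)dt\le\sum_{j\ne i}\bar x_jG_{ij}.$$
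For $i=l$, the last inequality is strict unless $\tilde k_l=0$. Multiplying by $\bar x_i/\mu_i$ and adding gives
$$0\le\sum_{i<j}\bar x_i\bar x_j\left(\frac{G_{ij}}{\mu_i}+\frac{G_{ji}}{\mu_j}\right).$$
Each term is nonpositive by Lemma A.2(i), since $z_i$ and $z_j$ both start at 1. So all terms vanish, and $\tilde k_l=0$. Then $z_l\equiv1$ and $G_{li}=0$, whence $G_{il}=0$. Lemma A.2(ii) gives $\tilde k_i=0$ for all $i$.

This holds under $\mathbb P^0$, and hence under $\mathbb P$ until the first breakthrough. A breakthrough can thus occur only on an arm that has not reached its level, and that arm never reaches it afterwards. The other players then know that their arms are bad, so individual rationality makes them play safe. ∎

### Proof of Corollaries 5.2 and 5.3

If $\pi_0=0$ and $\sum_ip_i^*<1$, then $S$ is empty and Theorem 5.1 gives complete learning.

In the other case of Corollary 5.2, Assumption A holds. Condition (1) says that $\pi_i\bar\ell_i=\min\{\pi_i,p_i^*Z(\bar\ell)\}$, so $Z(\bar\ell)$ is a positive root of the stated equation. Conversely, every positive root defines a solution of (1), so the root is unique. The probabilities follow from Theorem 5.1(c).

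The first claim of Corollary 5.3 follows from Theorem 5.1 and Proposition 3.1. For the second, note that the planner can switch everybody to the single-agent rule at any time. Every optimal play therefore satisfies the first hypothesis of Lemma A.4. If $S$ is empty, the play has complete learning. Under Assumption A with exponential bandits, Proposition 3.2 and Lemma A.4 show that it satisfies parts (b) and (c) of Theorem 5.1. ∎

### Proof of Proposition 6.1

Here $a_i<1$ for all $i$. By (6) and Lemma A.2(i), every play has $\sum_iu_{i,0}/\mu_i\le\sum_iu_i^*(\pi_i)/\mu_i$. An individually rational play attains this bound, so it has $k_i=1$ whenever $p_i>p_i^*$.

At most one player starts above her cutoff. When her belief has fallen to it, all others are below $1/2$. So (1) holds with $\bar\ell_j=1$ for all other players. By Theorem 5.1(a), they never experiment, and she stops for good at her cutoff. This is the play of the single-agent cutoff strategies.

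Finally, consider a deviation by player $i$. An opponent $j$ experiments only if $a_jx_j\ge Y_j$, and hence $x_j>x_i$. There $v_i(a_ix_i,Y_i)$ vanishes locally and for all larger $x_j$. The opponents thus add nothing to its drift. The one-player computation in Lemma A.2 then bounds player $i$'s payoff by $u_i^*$. ∎

### Proof of Proposition 6.2

Players whose arms are known to be bad can be deleted, and a single remaining player faces the single-agent problem. So assume that $x_j>0$ for all $j\ge1$. With $\kappa=\mu(a-1)$, condition (2) reads $\chi\kappa\le1-\kappa$.

The function $F$ is convex in $h$. It is positive exactly above the smallest of the numbers $(x_0+\sum_{j\notin I}x_j)/(a+1-|I|)$, where $I$ ranges over sets of players with $|I|<a+1$. This threshold is Lipschitz in $x$. Differentiating under the integral sign then shows that $M^\rho V_i$ has a locally Lipschitz gradient in $(x_1,\dots,x_N)$.

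Fix $i$. Put $D_j=B_jV_i$ for $j\ne i$, and $D_i=B_iV_i+r(\gamma x_i-Y_i)$. For tied leaders we use right derivatives. We first show that:

1. If $j\ne i$ is a leader, then $D_j=rV_i$.
2. If $i$ is a leader, then $D_i\le rV_i$, with equality when $p_i>p^*$.
3. If $i$ is not a leader, then $D_i\le0$.

Statement 1 holds because $V_i$ is proportional to $x_j^{-\mu}$ as the weight of a leader $j\neq i$ rises.

*Statements 2 and 3.* Fix the other weights. Write $x=x_i$, $Y=Y_i$, $H=\max_{j\ne i}x_j$ and $V(x)=V_i$. Let
$$A(x)=ax-x_0-\sum_{j\ne i}\min\{x_j,x\},\qquad Q(x)=\min\{1,x/H\}^\rho\prod_{j\ne i}\min\{1,x/x_j\}^{\mu-\rho}.$$
Differentiation gives
$$xV'+\mu V=\mu A^+Q+\rho V1_{\{x<H\}}.$$
If $aH\le Y$, then $A\le0$ on $[0,H]$ by convexity, and $V(x)=v(ax,Y)$. Both statements then follow from the one-player computation in Lemma A.2.

So let $aH>Y$, which implies $a>1$ and $0<\kappa\le1$. The function $\phi(x)=V(x)-\gamma x+Y$ satisfies
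$$x\phi'+\mu\phi=\psi:=\psi_0+\rho V1_{\{x<H\}},\qquad\psi_0=\mu(A^+Q-ax+Y).$$
The function $\psi_0$ is continuous and vanishes on $[H,\infty)$. There $\phi$ is proportional to $x^{-\mu}$, which gives statement 2.

For $x<H$, let $n\ge1$ be the number of opponents with $x_j>x$. Then $A'=a-n$, $A\le(a-n)x$, $Q\le1$ and $xQ'\le n\mu Q$. Where $A>0$, it follows that
$$\psi_0'\le\mu[(a-n)(1+n\mu)-a]=\mu n[\mu(a-n)-1]\le-\mu(1-\kappa).$$
Elsewhere on $(0,H)$ we have $\psi_0'=-\mu a$, which obeys the same bound. Hence $\psi\ge\psi_0\ge0$.

For $h\le x<H$, we also have $A(h)\le(a-1)h$ and $Q(h)\le(h/x)^\mu$. Thus
$$V(x)\le\int_0^x\kappa\,(h/x)^{2\mu-\rho}dh=\frac{\kappa x}{1+2\mu-\rho}.$$

Since $\psi\ge0$, the function $x^\mu\phi(x)$ is nondecreasing. The differential equation for $\phi$ therefore yields
$$x^2\phi''\le x\psi'+\mu(1+\mu)\phi,\qquad x[\phi'(\xi x)-\phi'(x)]\le\frac{\psi(\xi x)}\xi-\psi(x)+\mu(1-\xi^{-1-\mu})\phi(x).$$
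Using (3) and $D_i=B\phi-r\phi+rV$, we obtain
$$D_i\le rV+\tfrac12\beta^2x\psi'+\int\left[\frac{\psi(\xi x)}\xi-\psi(x)\right]m(d\xi).$$

If $\beta>0$, then $\psi=\psi_0$ is nonnegative and nonincreasing, so the integral is nonpositive. Hence
$$D_i\le x\left[\frac{r\kappa}{1+2\mu}-\tfrac12\beta^2\mu(1-\kappa)\right]\le0.$$

If $\beta=0$, then $rV=\rho dV$ cancels against the term $-\rho V(x)$ in the integral. For $\lambda^0=0$, this leaves $D_i\le-d\psi_0(x)\le0$. For $\lambda^0>0$, put $\varepsilon=\min\{H/x,\lambda^1/\lambda^0\}-1$. Then $\int\min\{\xi-1,\varepsilon\}\,m(d\xi)\ge\varepsilon d/2$, and so
$$D_i\le\int\left[\psi_0(\xi x)-\psi_0(x)+\frac{\rho V(\xi x)}\xi1_{\{\xi x<H\}}\right]m(d\xi)\le x\varepsilon\left[\frac{\rho\lambda^0\kappa}{1+2\mu-\rho}-\frac{\mu d(1-\kappa)}2\right]\le0.$$
This proves statement 3.

We note one more consequence. The function $x^\mu\phi$ is nondecreasing, its single-agent counterpart is constant for $ax\ge Y$, and $V\ge0$. Hence $V(x)\ge v(ax,Y)$ for all $x$.

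*No profitable deviation.* Take any play in which the opponents of $i$ experiment only when they are leaders. Under $\mathbb P^0$, consider
$$e^{-rt}V_i(x_t)+\int_0^te^{-r\tau}k_if(ax_i,Y_i)\,d\tau. \tag{11}$$

If $\beta>0$, then by (4) tied leaders do not experiment. So at most one leader is active, say with intensity $\bar k$. By statements 1–3, the drift of (11) is at most $-e^{-rt}(1-\bar k)rV_i$.

If $\beta=0$, the weights are absolutely continuous between jumps. Tied weights have equal derivatives at almost all times, so the $n$ current leaders use a common intensity $\bar k$. Each of their $D_j$ includes the term $\rho dV_i=rV_i$ arising from the factor $M^{-\rho}$, whereas the true drift includes it only once. The leaders thus contribute $\bar k[\sum_{\text{leaders}}D_j-(n-1)rV_i]\le\bar krV_i$. With statement 3, this gives the same bound on the drift.

In both cases, (6) shows that player $i$ earns at most $V_i$. If she too follows the stated strategy, the drift is zero, since $V_i=0$ on $S$. She then earns exactly $V_i$. The same holds from any stopping time on, so $V_i\ge u_i^*$ gives individual rationality.

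*Existence of the play.* If $\beta=0$, the play is explicit. Between lump sums, the leaders' weights fall together at the proportional rate $d$. Other players join as they become leaders, and all stop on reaching $S$.

If $\beta>0$, apply Lemma A.5 to the action profiles supported on the leaders, with total intensity 1 if $\max_jp_j>p^*$, 0 if $\max_jp_j<p^*$, and at most 1 in case of equality. By (4), nobody experiments while tied or at the cutoff. The resulting play therefore follows the stated strategies. ∎
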